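# The Cost of a Large Penalty Coefficient in Proximal Bundle Methods for Nonsmooth Constrained Optimization

Claude

*Autonomous unpublished manuscript*

The inner iteration of the exact penalty proximal bundle method of Shen, Guo, and Xu is studied as a function of the penalty coefficient $c$. The dimension $n$, the tolerances, the Lipschitz constants, and the Slater margin of the convex constraint stay fixed. We construct problems on which the method takes polynomially many null steps even if it never discards a cut. For a convex objective and $n\ge642$, their number is at least of order $c^{1/5}$. For a nonconvex objective and $n\ge2$, it is at least of order $c^{\nu_n}$, where $\nu_n=\sum_{i=1}^{n-1}2^{-\lceil i/2\rceil}$. It rises to order $c^2$ for $n\ge3$ if a deterministic rule keeps the bundle size bounded. For series of null steps with a fixed proximal parameter, a nearly feasible center, and the usual cut condition, we prove the corresponding upper bounds $O(c)$, $O(c^{\nu_n})$ (all cuts kept), and $O(c^2)$. The two nonconvex exponents are therefore sharp for such series.

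## 1. Introduction and Motivation

Nonsmooth constrained problems are often solved by applying a bundle method to an exact penalty function. In [2], Kiwiel models a convex objective and a convex constraint by separate bundles and updates the penalty coefficient $c$ so as to avoid needless growth. In [1], Shen, Guo, and Xu combine this scheme with the split bundle of [3] to treat a nonconvex objective. Their analysis asserts that each inner iteration is finite and that $c$ is increased finitely often. They also remark that a large $c$ may slow the method by making it follow the curved boundary of the feasible set, but they give no estimate of this effect.

Null steps have mostly been counted by dimension-free arguments; see [4–6] for convex functions and [7] for weakly convex ones. These bounds are quadratic in the Lipschitz constant, which suggests a cost of order $c^2$. In [8], faster rates are obtained under piecewise smoothness. As for lower bounds, Nemirovskii's example [9, Chapter XV] concerns the cutting plane method without stabilization. In [10, 11], the authors bound the oracle complexity of Goldstein stationarity from below in terms of the tolerances and the dimension. None of these results decides whether, in a fixed dimension, a full bundle makes a large penalty almost harmless.

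In this paper, we show that it does not, even for convex problems. Put
$$\nu_n=\sum_{i=1}^{n-1}2^{-\lceil i/2\rceil},\qquad(\nu_2,\nu_3,\nu_4,\nu_5,\nu_6,\dots)=\left(\tfrac12,1,\tfrac54,\tfrac32,\tfrac{13}8,\dots\right).$$
Up to constant factors, we obtain the following numbers of consecutive null steps.

| Objective | Stored cuts | Lower bound | Upper bound |
|---|---|---|---|
| convex | all | $c^{1/5}$ for $n\ge642$ | $c$ |
| nonconvex | all | $c^{\nu_n}$ for $n\ge2$ | $c^{\nu_n}$ |
| nonconvex | at most $M$, chosen deterministically | $c^2/M^4$ for $n\ge3$ | $c^2$ |

The lower bounds hold for Algorithm 1 of [1] from its starting point, with stationarity tolerance $\delta\le1/6$ and large $c$. The starting point is not approximately stationary, no line search is called, and both functions are smooth near every trial point. The upper bounds hold under assumptions (B1)–(B3) of Section 4.

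The nonconvex examples adapt Whitney's idea of a function that grows along a set of critical points [12], on a curve of Osgood's type [13]. The convex example works differently: the two bundles take turns supplying the cuts that prolong the run. The bound $c^{\nu_n}$ localizes Dudley's packing argument [14] and uses a polarity between cells and their sets of normals, in the spirit of [15].

Sections 2 and 3 recall the model and the algorithm. The upper bounds are proved in Section 4, the examples are constructed in Section 5, and Section 6 concludes.

## 2. Derivation of the Model

Consider the problem
$$\min_{y\in\mathbb R^n}f(y)\quad\text{s.t.}\quad F(y)\le0,\tag{1}$$
where $f$ is Lipschitz and $F$ is convex. Let $e(y,c)=f(y)+cF(y)_+$, and place the stability center at the origin. The method of [1] aims at the condition
$$\operatorname{dist}\big(0,\partial^G_\varepsilon f(0)+c\,\partial^G_\varepsilon F(0)\big)\le\delta,\tag{2}$$
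where $\partial_\varepsilon^G$ denotes the convex hull of the Clarke subgradients within distance $\varepsilon$.

At step $k$, let $\hat F_k$ be the maximum of the stored linearizations of $F$. Let $\hat f_k$ be the maximum of the stored objective cuts whose values at $0$ do not exceed $f(0)$; their slopes are subgradients of $f$. The remaining objective cuts define the closed convex set $D_k\ni0$ on which $\hat f_k$ exceeds none of them. After elimination of its auxiliary variables, subproblem (12) of [1] becomes
$$y_k=\arg\min_{y\in D_k}\Phi_k(y),\qquad\Phi_k(y)=\hat f_k(y)+c\hat F_k(y)_++\frac u2\|y\|^2.\tag{3}$$
We write $z_k=\Phi_k(y_k)$. The predicted descent is $v_k=\hat f_k(y_k)+c\hat F_k(y_k)_+-e(0,c)$. Since $z_k\le\Phi_k(0)\le e(0,c)$, we have $v_k\le-\frac u2\|y_k\|^2$.

## 3. Algorithm

By Algorithm 1 we mean that of [1], with parameters $\varepsilon,\delta>0$, $0<m<\rho<1$, and $0<r<1$. It starts from a feasible point and the two cuts computed there. We recall the only branch that our examples visit; $g_f,g_F$ denote the computed subgradients.

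*Step 1.* If $\|g_f(0)+cg_F(0)\|>\delta$, set $u=\|g_f(0)+cg_F(0)\|/(r\varepsilon)$ and $\theta=r\delta/u$.

*Step 2.* Solve (3). If $e(y_k,c)>e(0,c)+mv_k$ and $\|y_k\|>\theta$, keep $u$ and skip the penalty update and the stationarity test (Steps 3 and 4).

*Steps 5–7.* Let $\alpha_k=f(0)-f(y_k)+\langle g_f(y_k),y_k\rangle$. If $\alpha_k\ge0$ and $\langle g_f(y_k)+cg_F(y_k),y_k\rangle\ge\rho v_k$, store the linearizations of $f$ and $F$ at $y_k$ unchanged. Take a null step.

*Step 8.* Possibly delete old cuts with zero multipliers, so that at most $M$ cuts remain, and return to Step 2.

We also allow $M=\infty$. These steps use $c$ and $F$ only through $cF$, so our results equally describe a fixed penalty coefficient with a badly scaled constraint.

## 4. Complexity Results

In this section, we consider $N$ consecutive null steps under the following assumptions.

(B1) The functions $f$ and $F$ are $L$-Lipschitz, $cF(0)_+\le L$, and $F(\tilde x)\le-1/L$ for some $\tilde x$ with $\|\tilde x\|\le L$.

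(B2) The numbers $u>0$ and $c\ge1$ are fixed, $\hat f_1(0)=f(0)$, and $\|y_k\|>\theta>0$. The linearization of $F$ at $y_k$ is always added, and only old cuts with zero multipliers are deleted.

(B3) The cut condition $\hat f_{k+1}(y_k)+c\hat F_{k+1}(y_k)_+\ge e(0,c)+\rho v_k$ holds.

Condition (B3) is automatic when both linearizations at $y_k$ are stored unchanged, as in all our examples. We do not claim that every branch of Algorithm 1 enforces it. Below, $C$ denotes constants depending only on $L,u,\theta,\rho$, and on $n$ where stated. Define
$$E_k^f=\hat f_{k+1}(y_k)-\hat f_k(y_k),\qquad E_k^F=F(y_k)_+-\hat F_k(y_k)_+,\qquad E_k=E^f_k+E^F_k.$$

**Lemma 1.** *We have $\|y_k\|\le C$, $|z_k-f(0)|\le C$, $E_k^f\ge0$, $E_k^F\ge0$, and*
$$E_k^f+cE_k^F\ge\gamma:=(1-\rho)u\theta^2/2,\qquad z_{k+1}-z_k\ge E_k^2/C.\tag{4}$$

*Proof.* The first inequality in (4) follows from (B3) and $v_k\le-u\theta^2/2$.

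Deleting cuts with zero multipliers changes neither the minimizer $y_k$ nor the two model values there. Adding cuts then shrinks the domain and raises the models of $f$ and $F_+$ by nonnegative $2L$-Lipschitz functions, whose values at $y_k$ are $E_k^f$ and $E_k^F$. With $s=\|y_{k+1}-y_k\|$, strong convexity and $c\ge1$ give
$$z_{k+1}\ge z_k+\tfrac u2s^2+(E_k-4Ls)_+.\tag{5}$$
Also $z_1\ge f(0)-L^2/(2u)$ and $z_k+\frac u2\|y_k\|^2\le\Phi_k(0)\le f(0)+L$. Thus $z_k-f(0)$ and $y_k$ are bounded, and (5) bounds $E_k$. Considering the cases $s\ge E_k/(8L)$ and $s<E_k/(8L)$ in (5) completes the proof. □

The next lemma counts well-separated cuts taken at points that have small covers.

**Lemma 2.** *Let $n\ge2$, $0<\eta<1$, and let $\phi:\mathbb R^n\to\mathbb R$ be convex and $K$-Lipschitz. Let $g_k\in\partial\phi(y_k)$ for $k$ in a finite set $I$. Assume that*

*(a) $\langle g_j-g_k,y_j-y_k\rangle\ge\eta$ for $j\ne k$;*

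*(b) the set $T_k$ of $(\eta/4)$-subgradients of $\phi$ at $y_k$, in the sense of convex analysis, has diameter at least $1/K$;*

*(c) for each $s\in(0,1]$, the points $y_k$ split into at most $Ks^{-2}$ groups of diameter at most $s$.*

*Then $|I|\le C\eta^{-\nu_n}$, where $C$ depends only on $n$ and $K$.*

*Proof.* We first construct disjoint sets. Let $\Delta_k(h)=\phi^*(h)+\phi(y_k)-\langle h,y_k\rangle\ge0$. Then $\Delta_k(g_k)=0$ and $T_k=\{\Delta_k\le\eta/4\}\subset B(0,K)$. Put
$$T_k'=\tfrac12(g_k+T_k),\qquad V_k=\{v:|\langle v,w\rangle|\le\eta/64\text{ for all }w\in T_k-T_k\}.$$
Take $j\ne k$, $h\in T_k'$, and $h'\in T_j'$. Since $\Delta_j-\Delta_k$ is affine on $\operatorname{dom}\phi^*$,
$$(\Delta_j-\Delta_k)(h)\ge\tfrac12\Delta_j(g_k)-\tfrac\eta8,\qquad(\Delta_k-\Delta_j)(h')\ge\tfrac12\Delta_k(g_j)-\tfrac\eta8.$$
The left sides add up to $D:=\langle h-h',y_k-y_j\rangle$. By (a), $\Delta_j(g_k)+\Delta_k(g_j)\ge\eta$, so $D\ge\eta/4$. Furthermore, $\Delta_k(h)\le\eta/8$ and
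$$\Delta_k(h')=\Delta_j(h')+D-(\Delta_j-\Delta_k)(h)\le D+\eta/4\le2D.$$
By convexity, $h+\frac\eta{16D}(h'-h)\in T_k$. Hence $|\langle h-h',v\rangle|\le D/4$ for $v\in V_k$, and symmetrically for $v'\in V_j$. Therefore $\langle h-h',y_k+v-y_j-v'\rangle>0$. It follows that, for each $s>0$, the convex sets
$$\Omega_k(s)=T_k'+s^{-1}\big(y_k+(V_k\cap B(0,s))\big)$$
are pairwise disjoint.

Next, we compare volumes. John's theorem, applied in the affine hull of $T_k$, gives a possibly degenerate centered ellipsoid $\mathcal E$ with $h_0+\mathcal E\subset T_k\subset h_0+n\mathcal E$ for some $h_0$. Let $\tau_{k1}\ge\dots\ge\tau_{kn}\ge0$ be its semiaxes; (b) gives $\tau_{k1}\ge1/C$. Along the $i$th axis, $V_k$ extends to distance $\eta/(128n\tau_{ki})$. Thus $\Omega_k(s)$ contains a cross-polytope with semiaxes $w(\tau_{ki},s)/C$, where
$$w(\tau,s)=\max\{\tau,\min\{1,\eta/(s\tau)\}\},\qquad w(0,s)=1.$$
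The sets $\Omega_k(s)$ of one group in (c) lie in a ball of radius $K+2$. Consequently,
$$\sum_{k\in I}\prod_{i=2}^nw(\tau_{ki},s)\le Cs^{-2}\qquad(0<s\le1).\tag{6}$$

Finally, we combine several scales. Let $p=\lfloor n/2\rfloor-1$ and $s_l=\eta^{1-2^{-l}}$ for $0\le l\le p$. Take the weights $\omega_0=2^{-p}$ and $\omega_l=2^{l-1-p}$ for $l\ge1$, which sum to one. For $\tau=\eta^a$ with $a\ge0$,
$$\prod_lw(\tau,s_l)^{\omega_l}=\eta^{\psi(a)},\qquad\psi(a)=\sum_l\omega_l\min\{a,(2^{-l}-a)_+\}.$$
The piecewise linear function $\psi$ vanishes at $0$ and on $[1,\infty)$. At each remaining breakpoint $2^{-j-1}$, $0\le j\le p$, it equals $2^{-j-1}\sum_{l\le j}\omega_l=2^{-p-1}$. So the product is at least $\eta^{2^{-p-1}}$, and this also holds for $\tau=0$ and $\tau>1$. Hölder's inequality and (6) give
$$|I|\,\eta^{(n-1)2^{-p-1}}\le C\prod_ls_l^{-2\omega_l}=C\eta^{-2+(p+2)2^{-p}}.$$
Since $2-(2p+5-n)2^{-p-1}=\nu_n$, the lemma follows. □

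**Theorem 3.** *Suppose (B1)–(B3) hold.*

*(i) We have $N\le Cc^2$.*

*(ii) If $f$ is convex, all objective cuts are minorants of $f$, and its linearization at $y_k$ is always added, then $N\le Cc$.*

*(iii) If $n\ge2$ and no cut is deleted, then $N\le Cc^{\nu_n}$, where $C$ also depends on $n$.*

*Proof.* (i) By (4), $E_k\ge\gamma/c$, so the bounded sequence $z_k$ grows by at least $1/(Cc^2)$ per step.

(ii) Let $z^*=\min\{f(y)+\frac u2\|y\|^2:F(y)\le0\}$. Here $D_k=\mathbb R^n$ and $z_k\le z^*$. The segment $[y_k,\tilde x]$ contains a feasible point within distance $CF(y_k)_+$ of $y_k$. Hence, for a constant $C_1$,
$$z^*\le f(y_k)+\tfrac u2\|y_k\|^2+C_1F(y_k)_+=z_k+E_k^f+C_1E_k^F+(C_1-c)\hat F_k(y_k)_+.$$
By (i), we may assume $c\ge C_1$. Then $d_k:=z^*-z_k+1/c\le CE_k$, and (4) gives $d_{k+1}\le d_k-d_k^2/C$. Thus $1/d_k$ grows by at least $1/C$ per step and never exceeds $c$.

(iii) By (4), at most $C$ steps have $E_k^f\ge\gamma/2$ or $E_k^F>1$. Every other step belongs to a set $I=\{k:\eta<E_k^F\le2\eta\}$, where $\eta\in[\gamma/(4c),1/2]$ is a power of two. We apply Lemma 2 to $\phi=F_+$ and $g_k=g_F(y_k)$, noting that $F(y_k)>0$ for $k\in I$.

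For $j<k$ in $I$, the cut from $y_j$ is stored, so $\phi(y_k)-\phi(y_j)-\langle g_j,y_k-y_j\rangle\ge E_k^F>\eta$. Adding the subgradient inequality at $y_k$ gives (a).

Since $\hat f_k(y_k)\ge f(0)-C$, we have $c\hat F_k(y_k)_+\le C$, and hence $F(y_k)\le C\eta$. As $\phi\ge0$, the vector $(1-t)g_k$ is a $tF(y_k)$-subgradient at $y_k$ for $0\le t\le1$. Slater's condition gives $\langle g_k,y_k-\tilde x\rangle\ge1/L$, so $\|g_k\|\ge1/C$. This proves (b).

Strong convexity gives $z_k-z_j\ge\frac u2\|y_k-y_j\|^2$ for all $j<k$. Splitting the range of $z_k$ into intervals of length $us^2/2$ proves (c). Summing $|I|\le C\eta^{-\nu_n}$ over $\eta$ finishes the proof. □

## 5. Worst-Case Examples

Fix the parameters of Algorithm 1, with $\delta\le1/6$. From now on, constants may depend on $n$, $r$, and $\varepsilon$, but not on $c$ or $M$. We call problem (1), started at $0$, *admissible* if the following hold:

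- Both functions are weakly semismooth and $C$-Lipschitz, and $f$ has compact level sets.
- The feasible set has diameter at most $C$, and $F(0)\le-1/C$.
- Condition (2) fails.

In particular, assumptions (A1)–(A4) of [1] hold. The *plain iteration* is (3) with $u=1$, started from the two cuts at $0$, with both linearizations added at each trial point and deletions made as in Step 8.

**Lemma 4.** *Let $f$ and $F$ be $C$-Lipschitz maxima of finitely many $C^1$ functions. Let $F$ be convex and equal to a constant in $[-\frac14,-\frac15]$ near $0$. Let $f$ be $C^1$ near $0$, with $G=\|\nabla f(0)\|\ge1$. Assume that, for some $d$ with $\|d\|\le1$,*
$$\langle g,d\rangle<-\tfrac16,\qquad\langle g',d\rangle\le0\tag{7}$$
*for all subgradients $g$ of $f$ and $g'$ of $F$. Assume also that both functions are $C^1$ near each of the first $N$ points $y_k$ of the plain iteration, and that*
$$\tfrac14<\|y_k\|\le2G,\qquad\alpha_k\ge0,\qquad f(y_k)+cF(y_k)>f(0).\tag{8}$$
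*Then Algorithm 1 begins with $N$ null steps on an admissible problem, and these steps satisfy (B1)–(B3).*

*Proof.* Replace each function by its maximum with $\|y\|-\Lambda$, where the constant $\Lambda$ is so large that nothing changes on $B(0,3G/r)$. The functions become coercive and are semismooth [16]. Then pass to $\lambda f(\cdot/\lambda)$ and $\lambda F(\cdot/\lambda)$, where $\lambda=r\varepsilon/G$. By (7), condition (2) fails, so the problem is admissible.

Step 1 gives $u=1/\lambda$ and $\theta=r\delta\lambda<\lambda/4$. The subproblems are therefore scaled copies of those of the plain iteration. By (8), each descent test fails, and, in the unscaled variables,
$$\langle\nabla f(y_k)+c\nabla F(y_k),y_k\rangle\ge f(y_k)-f(0)+c\big(F(y_k)-F(0)\big)>0\ge\rho v_k.$$
So Algorithm 1 stays on the branch described in Section 3. □

### 5.1. Examples for Nonconvex Optimization Problems

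**Lemma 5.** *For $0<\varrho\le1$, there are $Q\ge1/(\pi\varrho^2)$ points $\xi_i\in[0,2]^2$ and times $0\le\tau_1<\dots<\tau_Q\le2$ such that, for $i\ne j$ and an absolute constant $C$,*
$$\varrho^2\le\|\xi_i-\xi_j\|^2\le C|\tau_i-\tau_j|,\qquad|\tau_i-\tau_j|\le C\|\xi_i-\xi_j\|,\qquad\tau_{i+1}-\tau_i\le C\varrho.\tag{9}$$

*Proof.* We define a curve $\Gamma:[0,2]\to[0,2]^2$ recursively. A square of level $l\ge0$ has side $s_l=2^{-l}+4^{-l}$. It is traversed from one corner to an adjacent corner in time $d_l=4^{-l}+8^{-l}$. With $S=s_l$, $S'=s_{l+1}$, and suitable coordinates, the curve passes in order through
$$(0,0),\ (0,S'),\ (0,S-S'),\ (S',S-S'),\ (S-S',S-S'),\ (S,S-S'),\ (S,S'),\ (S,0).$$
The first, third, fifth, and seventh pieces traverse the four corner squares of level $l+1$. The other three are segments of length $4^{-l}/2$, each run at constant speed in time $8^{-l}/6$. This defines a continuous curve whose image has area at least $\lim4^ls_l^2=1$. We claim that
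$$\|\Gamma(t)-\Gamma(t')\|^2\le C|t-t'|,\qquad|t-t'|\le C\|\Gamma(t)-\Gamma(t')\|.\tag{10}$$

Both inequalities hold within a segment. They also hold if $t'$ is an endpoint of a square's time interval and $t\neq t'$ lies in that interval. Indeed, let $l$ be the last level at which the subsquare with endpoint $t'$ contains the time $t$. Then $d_{l+1}\le|t-t'|\le d_l$ and $s_{l+1}\le\|\Gamma(t)-\Gamma(t')\|\le2s_l$.

In general, take the smallest square whose interval contains both times, and let $l$ be its level. Splitting at the junctions of its seven pieces proves the first inequality. Nonadjacent pieces are at distance at least $4^{-l}/2\ge d_l/4$. Points of adjacent pieces subtend an angle of at least $\pi/2$ at the junction. In both cases, the second inequality follows.

Let $\tau_1=0$ and $\xi_i=\Gamma(\tau_i)$. As long as possible, let $\tau_{i+1}$ be the first time at which $\Gamma$ has distance at least $\varrho$ from all of $\xi_1,\dots,\xi_i$. The discs of radius $\varrho$ about the selected points cover the image, which gives the bound on $Q$. Each $\xi_{i+1}$ has distance exactly $\varrho$ from an earlier point, so (9) follows from (10). □

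The next lemma makes the trial points follow a prescribed track. Let $p_1,\dots,p_{N+1}\in\mathbb R^{n-1}$ have norm at most $K$, and let $0\le t_1<\dots<t_{N+1}\le K$. Let $\phi$ be a convex quadratic with $|\phi|\le K$ and $\|\nabla\phi\|\le K$ on the convex hull of these points. We call these data a *$(K,\eta)$-track* if, for $j\ne k$,
$$\|p_j-p_k\|^2\le K|t_j-t_k|,\qquad|t_j-t_k|\le K\|p_j-p_k\|,\qquad t_{k+1}-t_k\le K\|p_j-p_k\|\quad(k\le N),\tag{11}$$
and if $\phi(p_j)-\phi(p_k)-\langle\nabla\phi(p_k),p_j-p_k\rangle\ge\eta$ whenever the tangent planes of $\phi$ at $p_j$ and $p_k$ differ. The restriction $k\le N$ concerns only the last inequality in (11).

**Lemma 6.** *For each $K\ge1$, there is $s>0$ with the following property. For every $(K,\eta)$-track with $\eta=2/(cs^2)\le1$, there are functions $f,F$ and points $y_0,\dots,y_N$ such that*

*(i) for $j,k\ge1$, the constraint cuts at $y_j$ and $y_k$ coincide exactly when the tangent planes at $p_j$ and $p_k$ do;*

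*(ii) the oracle answers at $0,y_0,\dots,y_k$ do not depend on $p_j,t_j$ with $j>k+1$;*

*(iii) if the constraint cut of $y_k$ is absent from the bundle whenever $y_k$ is due, then the plain iteration produces $y_0,\dots,y_N$, and the hypotheses of Lemma 4 hold.*

*Proof.* The constants in $O(\cdot)$ depend only on $K$, and $s$ is taken small. Note that $1/c\le s^2$. Choose unit vectors $a,b$ with $\langle a,b\rangle=3/5$, and identify $\mathbb R^{n-1}$ with $a^\perp$. Set $y_0=b$ and, for $k\ge1$,
$$y_k=b/2+sp_k-s^2\phi(p_k)a,\qquad z_k=-\tfrac14+4Ks^2t_k.$$
Then $s\|p_j-p_k\|\le\|y_j-y_k\|\le2s\|p_j-p_k\|$, and so $|z_j-z_k|\ge\|y_j-y_k\|^2$.

Let $F=\max\{-\frac15,F_0,\dots,F_N\}$, where
$$F_0(y)=2\langle a,y\rangle-\tfrac45,\qquad F_k(y)=\langle a+s\nabla\phi(p_k),y-y_k\rangle+\tfrac1c\quad(k\ge1).$$
For $j,k\ge1$,
$$F_k(y_j)=\tfrac1c-s^2\big(\phi(p_j)-\phi(p_k)-\langle\nabla\phi(p_k),p_j-p_k\rangle\big).$$
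Thus $F_k=F_j$ if the tangent planes coincide, and $F_k(y_j)\le-1/c$ otherwise. Moreover, $F_k(0)=-\frac3{10}+O(s)$, $F_k(b)=\frac3{10}+O(s)$, $F_0(b)=\frac25$, and $F_0(y_j)=-\frac15+O(s)$. Hence $F=-\frac15$ near $0$, and $F=F_k$ near $y_k$ for each $k\ge0$. This proves (i).

For $0\le k\le N$, the intended objective cut at $y_k$ is the affine function
$$\ell_k(y)=z_{k+1}+\tfrac12\|y-y_{k+1}\|^2-\tfrac12\|y\|^2.$$
Let $\bar\ell(y)=-\frac18-\frac12\langle b,y\rangle$. The coefficients of $\ell_k-\bar\ell$ are $O(s)$, and its value at $y_k$ is
$$w_k=z_{k+1}+\tfrac14+\tfrac12\|y_k-y_{k+1}\|^2-\tfrac12\|y_k-b/2\|^2.$$
For $j,k\ge1$, (11) gives
$$|w_j-w_k|\le|z_j-z_k|+\tfrac32(z_{j+1}-z_j)+\tfrac32(z_{k+1}-z_k)+O(s)\|y_j-y_k\|=O(s)\|y_j-y_k\|$$
when $j\ne k$. Define $w=0$ on a ball about $0$, and $w=\ell_k-\bar\ell$ on a ball about each $y_k$. If the balls are small enough, $w$ is $O(s)$-Lipschitz on their union. Extend it to $\mathbb R^n$ with the same constant, and mollify with a symmetric kernel of smaller radius. This preserves the affine pieces near the centers. Put
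$$f(y)=\max\{-\langle b,y\rangle,\bar\ell(y)\}+w(y).$$
Then $f=-\langle b,\cdot\rangle$ near $0$ and $f=\ell_k$ near $y_k$. This proves (ii).

The first trial point is $b$. Suppose that $y_0,\dots,y_{k-1}$ have been produced. The newest objective cut bounds the objective of (3) from below by $z_k+\frac12\|y-y_k\|^2$. At $y_k$, the older objective cuts plus the proximal term equal
$$z_j+\tfrac12\|y_k-y_j\|^2<z_k\quad(1\le j<k)\qquad\text{or}\qquad-\tfrac38+O(s)<z_k.$$
All stored constraint cuts are negative there. So the lower bound is attained, and $y_k$ is the next trial point.

Finally, $\alpha_k=-\ell_k(0)=\frac18+O(s)$, $cF(y_k)\ge1$, and $f(y_k)\ge-\frac58-O(s)$. This gives (8), with $G=1$. Condition (7) holds with $d=b-a$, since $\langle b,d\rangle=\frac25=-\langle a,d\rangle$. □

**Theorem 7.** *Let $n\ge2$ and $c\ge C$. There is an admissible problem on which Algorithm 1 begins with at least $c^{\nu_n}/C$ null steps, for every $M\le\infty$ and every choice of deletions in Step 8.*

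*Proof.* By Lemmas 4 and 6, it suffices to find, for all small $\eta$, a $(C,\eta)$-track with at least $\eta^{-\nu_n}/C$ points and distinct tangent planes.

Split $\mathbb R^{n-1}$ into $q=\lfloor n/2\rfloor$ blocks of dimension two, except that the last block is a line when $n$ is even. Put $h_l=\eta^{1-2^{-l}}$, so that $h_0=1$ and $h_l^2=\eta h_{l-1}$. In block $l$, take points $\xi_i^l$ and times $\tau_i^l$ from Lemma 5 with $\varrho=h_l/h_{l-1}=\eta^{2^{-l}}$. In a one-dimensional block, take $\xi_i^l=\tau_i^l=(i-1)\varrho\in[0,1]$, which also satisfy (9). To each tuple $(i_1,\dots,i_q)$, assign
$$p=(p^1,\dots,p^q),\qquad p^l=h_{l-1}\xi^l_{i_l},\qquad t=\sum_l\Lambda^{q-l}h_{l-1}^2\tau^l_{i_l},$$
where $\Lambda$ is a large constant. There are at least $\eta^{-\nu_n}/C$ tuples. Let $\phi(p)=\sum_l\|p^l\|^2/h_{l-1}$. Its values and gradients are bounded on the convex hull of the points.

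Suppose that two tuples first differ in block $l$, and write $\Delta$ for differences. Then $\|\Delta p^l\|\ge h_l$, so the linearization error of $\phi$ is at least $h_l^2/h_{l-1}=\eta$. Block $l$ changes $t$ by at least $\Lambda^{q-l}\|\Delta p^l\|^2/C$, with the constant of Lemma 5. The later blocks change it by at most $2q\Lambda^{q-l-1}h_l^2$. For $\Lambda=4qC$, the times are therefore ordered lexicographically. Since $\|\Delta p\|^2\le(1+8q)\|\Delta p^l\|^2$, the first inequality of (11) holds. The second follows by summing (9) over the blocks.

If $q=1$, the third inequality follows from (9). If $q\ge2$, the first block has $Q\ge1/(\pi\eta)$ points. Call $i<Q$ *short* if $\tau^1_{i+1}-\tau^1_i\le8/Q$. For small $\eta$, at least $Q/2$ indices are short. Keep all tuples with a short first index, and one tuple for each other first index. At least half of the tuples remain.

After a point with a short first index, the next time gap is at most $C\eta$, and all distances are at least $h_q\ge\eta$. After any other point, the gap is at most $Ch_1$, and that point has distance at least $h_1$ from the rest. This proves the third inequality. □

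**Theorem 8.** *Let $n\ge3$, $M<\infty$, and $c\ge CM^2$. Suppose that the deletions in Step 8 are a deterministic function of the oracle answers received so far. There is an admissible problem on which Algorithm 1 begins with at least $c^2/(CM^4)$ null steps.*

*Proof.* Take $K=3$ and $\eta$ as in Lemma 6. Put $h=(M+2)^2\eta\le1/2$, $N+1=\lfloor h^{-2}\rfloor$, and
$$t_k=kh^2,\qquad p_k=\Big(\frac{i_kh}{M+2},\,t_k,\,0,\dots,0\Big),\qquad i_k\in\{1,\dots,M+2\}.$$
Let $\phi(p)$ be the square of the first coordinate, divided by $h$. Since $\|p_j-p_k\|^2\le2|t_j-t_k|$ and $h^2\le|t_j-t_k|\le\|p_j-p_k\|$ for $j\neq k$, every choice of the labels $i_k$ gives a $(3,\eta)$-track. Its tangent planes correspond to the labels.

We choose the labels while simulating the deletion rule, which Lemma 6(ii) permits. When $y_k$ is computed, at most $M$ cuts are stored. Choose $i_{k+1}$ different from the labels of the stored constraint cuts and, if $k\ge1$, from $i_k$. This determines the answers at $y_k$ and then the next bundle, which lacks the constraint cut of $y_{k+1}$. Lemmas 6(iii) and 4 now apply. □

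### 5.2. An Example for Convex Optimization Problems

For a convex function, the cut returned at a point must dominate all later cuts there. The cuts $\ell_k$ above need not do so. We replace each of them by a combination of cuts drawn from both bundles.

Let $N=64\cdot4^l$, and number the points of $\{0,\dots,2^l-1\}^2$ along the Hilbert curve [17]. Two points whose numbers differ by at most $4^i$ lie in the same or in adjacent dyadic squares of side $2^i$. Their squared distance is therefore at most $20$ times the difference of their numbers. For $1\le j\le N$, let $\chi_j$ be the point with number $\lceil j/64\rceil$.

Divide $\mathbb R^{320}$ into 64 blocks of five coordinates. Let $P_j$ vanish outside block $j\bmod64$, where its entries are
$$\Big(\frac{\chi_{j1}}{4\cdot2^l},\ \frac{\chi_{j2}}{4\cdot2^l},\ \frac{\|\chi_j\|^2}{8\cdot4^l},\ \frac j{4N},\ *\Big).$$
The last entry makes the sum equal to one, so $P_j$ lies in the standard simplex. Let $\mathbf 1(P)$ be the sum of all coordinates. Let $\tau(P)$ be $4N$ times the sum of the fourth entries of the blocks, so that $\tau(P_j)=j$. Define the linear forms
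$$Z_k(P)=\big(k+\tfrac14\|P_k\|^2\big)\mathbf 1(P)-\tau(P)-\tfrac14\langle P_k,P\rangle.$$
Then $Z_k(P_k)=0$ and $|Z_k(P_j)-(k-j)|\le\frac14$.

**Lemma 9.** *Let $J=322$. There are linear forms $U_1,\dots,U_J$ and $A_k,B_k$, $1\le k\le N-3$, with coefficients $O(N^2)$, such that*

*(i) $U_i(P_j)\le0$ for all $i,j$, and $A_k(P_j),B_k(P_j)\le0$ for $j>k$;*

*(ii) at $P_k$, the form $A_k$ is the unique largest of the $A$'s, the form $B_k$ is the unique largest of the $B$'s, and both values are at least $1/(2N)$;*

*(iii) for $k\le N-3$, the form $Z_k$ is a nonnegative combination of the $U_i$ and of the $A_j,B_j$ with $j<k$, with total weight at most $330$.*

*Proof.* Expanding a square gives a form $T_k$, supported in block $k\bmod64$, with
$$T_k(P_j)=1-\|\chi_j-\chi_k\|^2\quad\text{if }j\equiv k\pmod{64},\qquad T_k(P_j)=0\quad\text{otherwise}.$$
Its coefficients have modulus at most $10\cdot4^l\le N$. We have $T_k(P_k)=1$, and $-\frac{20}{64}|j-k|\le T_k(P_j)\le0$ for $j\ne k$.

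Let $\pi_k$ keep the coefficients of a form in the blocks with the parity of $k$ and set the others to zero. Put
$$W_k=\pi_kZ_{k+2},\qquad S_k=W_k-3T_k,\qquad T_k'=T_k/(2N).$$
These forms vanish at $P_j$ when $j-k$ is odd. We have $S_k(P_j)\le2N$ for all $j$, and
$$S_k(P_j)\le0\qquad(j\ge k).\tag{12}$$
Indeed, $S_k(P_k)\le\frac94-3$. If $j-k$ is a positive multiple of 64, then $S_k(P_j)\le\frac94-\frac4{64}(j-k)<0$. For the other $j>k$, we have $S_k(P_j)=W_k(P_j)\le0$.

Define
$$X_k=S_{k+1}+T_k',\qquad Y_1=3N(W_1-T_1'),\qquad Y_k=3NT_k\quad(k\ge2).$$
Let $(A_k,B_k)=(X_k,Y_k)$ for odd $k$, and $(A_k,B_k)=(Y_k,X_k)$ for even $k$. Let the $U_i$ be $Z_1$, $W_0$, and the negatives of the 320 coordinates.

We have $Y_k(P_k)\ge3N$, and $Y_k(P_j)\le0$ for $j\ne k$; for $k=1$, the latter follows from $Y_1(P_j)\le3NS_1(P_j)$. Together with (12) and the estimate for $Z_k(P_j)$, this gives (i).

For (ii), evaluate at $P_k$. In the family containing $X_k$, this form equals $1/(2N)$, the other forms $X_j$ equal $T_j'(P_k)\le0$, and the forms $Y_j$ vanish. In the family containing $Y_k$, this form is at least $3N$, the other forms $Y_j$ are nonpositive, and the forms $X_j$ are at most $2N$.

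For (iii), $Z_1$ is one of the $U_i$. Further, $Z_{k+1}=W_{k-1}+W_k+R_k$, where $R_k=\pi_k(Z_{k+1}-Z_{k+2})$. The 160 coefficients of $R_k$ kept by $\pi_k$ lie in $[-\frac32,-\frac12]$. Substitution gives
$$\begin{aligned}Z_2&=W_0+Y_1/(3N)+[R_1+T_1'],\\ Z_3&=Y_1/(3N)+X_1+3T_2+[R_2],\\ Z_{k+1}&=X_{k-2}+X_{k-1}+\big(3-\tfrac1{2N}\big)T_{k-1}+3T_k+[R_k-T_{k-2}']\qquad(k\ge3).\end{aligned}$$
Each bracket has at most 160 nonzero coefficients, all in $[-2,0]$. It is thus a combination of negated coordinates with total weight at most 320. Since $T_j=Y_j/(3N)$ for $j\ge2$, (iii) follows. □

**Theorem 10.** *Let $n\ge642$ and $c\ge C$. There is an admissible problem with convex $f$ on which Algorithm 1, deleting no cuts, begins with at least $c^{1/5}/C$ null steps.*

*Proof.* Unused coordinates may be added, so let $n=642$. Write $y=(s,p)$, where $s\in\mathbb R^{J+1}$ and $p\in\mathbb R^{320}$ satisfies $\mathbf 1(p)=0$. Let $\bar P$ be the barycenter of the simplex, and put
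$$\sigma_i=s_i-\tfrac12,\qquad\beta_i=J+2-i\quad(i\le J),\qquad\vartheta=\frac1{4(J+1)},$$
$$h=\kappa N^{-2},\qquad\zeta=4h^2,\qquad\mu=330\,\zeta/\vartheta,\qquad P=\bar P+p/h.$$
Choose the absolute constant $\kappa>0$ so small that the affine functions $\zeta\tau(P)$, $\mu U_i(P)$, $\mu A_k(P)$, and $\mu B_k(P)$ of $p$ have gradients of norm at most $1/10$ and modulus at most $1/10$ for $\|p\|\le1$. Define the convex functions
$$\begin{aligned}f(y)&=-\sum_{i=1}^{J+1}s_i+\zeta\tau(P)+\vartheta\max\Big\{0,\ \max_{i\le J}[\beta_i\sigma_i+\mu U_i(P)],\ \max_k[\sigma_J+\mu A_k(P)]\Big\},\\ F(y)&=\max\Big\{-\tfrac14,\ \max_{i\le J}\beta_i\sigma_i,\ \max_k[\sigma_J+\mu B_k(P)]\Big\}.\end{aligned}$$
At the origin, only the first entry of each maximum is active. Condition (7) holds in the direction of $s_{J+1}$.

We follow the plain iteration, using the optimality condition for (3). A point at which all stored constraint cuts are nonpositive is optimal if the Lagrangian has zero gradient there, for convex weights on the active objective cuts and nonnegative weights, of sum at most $c$, on the vanishing constraint cuts.

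*The first $J$ steps.* We claim that the $i$th trial point, $i\le J$, has $s_j=\frac12$ for $j<i$, $s_j=1$ for $j\ge i$, and $\|p\|\le1$. At such a point, only the entry containing $\beta_i\sigma_i$ is active in each maximum, so these two cuts are stored.

Assume the claim for the earlier steps. Fix $s$ as stated and minimize the model with its proximal term over $p$. This gives convex weights that annul the $p$-gradient, and $\|p\|\le1$. With these weights, the derivative in $s_j$ vanishes for $j\ge i$ and lies in $[-\frac12,-\frac14]$ for $j<i$. In the latter case, a weight of at most $\frac14$ on the stored constraint cut $\beta_j\sigma_j$ cancels it. The claim follows for $c\ge J$.

*The next $N-3$ steps.* We claim that the subsequent trial points are
$$y_k=\big(\tfrac12,\dots,\tfrac12,1;\ p_k\big),\qquad p_k=h(P_k-\bar P),\qquad1\le k\le N-3.$$
By Lemma 9(i) and (ii), only the entries containing $A_k$ and $B_k$ are active in $f$ and $F$ at $y_k$.

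Suppose that the claim holds before $k$. By Lemma 9(i), all stored entries of both maxima are nonpositive at $y_k$. Write $Z_k=\sum_Hw_HH$ as in Lemma 9(iii). Since $Z_k(P_k)=0$, every form $H$ with $w_H>0$ vanishes at $P_k$. Give its cut the weight $w_H/330$ if it belongs to the objective, and $\vartheta w_H/330$ if it belongs to the constraint. Give the remaining objective weight to the cut from the origin. The $p$-gradient of the Lagrangian is then that of
$$\zeta\tau(P)+\zeta Z_k(P)+\tfrac12\|p\|^2=\text{const}+\tfrac12\|p-p_k\|^2,$$
which vanishes at $p_k$. The derivative in $s_{J+1}$ is zero. Those in $s_1,\dots,s_J$ lie in $[-\frac12,-\frac14]$ and are cancelled as before. The constraint weights sum to at most $J\le c$. This proves the claim.

At all these trial points, $f(y)\ge f(0)-J-2$. At the first $J$ points $F(y)\ge1$, and at the others $F(y)\ge\mu/(2N)$, which is a constant multiple of $N^{-5}$. Choose the largest $N=64\cdot4^l$ with $c\mu/(2N)\ge J+3$. Then $N\ge c^{1/5}/C$. Convexity gives $\alpha_k\ge0$, and $G^2\ge J+1$ gives the norm bound in (8). So Lemma 4 applies. □

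## 6. Conclusion

A needlessly large penalty coefficient has a polynomial cost in the method of [1], even in a fixed dimension, with every cut stored, and with convex data. The finiteness of its inner iteration therefore cannot be strengthened to a bound that is uniform, or polylogarithmic, in $c$. For nonconvex objectives and series of null steps satisfying (B1)–(B3), the worst-case order is $c^{\nu_n}$ with all cuts kept and $n\ge2$. It is $c^2$ with a fixed bundle size, deterministic selection, and $n\ge3$. For convex objectives with all cuts kept and $n\ge642$, the exponent lies between $1/5$ and $1$. Its exact value, and the least dimension in which it is positive, remain open.
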